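# Combining Multiple Heuristics in Few Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayag, Fine and Mansour combine heuristics either by resource sharing, where the shares never change, or by task switching, where they may change any number of times. We ask what happens in between, when a schedule consists of at most $r$ phases of constant shares. For every fixed $r$ we give a polynomial time algorithm whose approximation ratio is arbitrarily close to a constant $\alpha_r$, and we show that achieving any smaller constant is NP-hard. This threshold is $4$ for $r=1$, and it is known to be $4$ for task switching. Nevertheless, $4.32<\alpha_r<7.6$ for every fixed $r\ge2$, so the intermediate problems are strictly harder to approximate than both extremes, unless P = NP. We also determine the worst case loss of $r$ phases against task switching on $n$ problem instances, up to a factor $1+o(1)$ as $n\to\infty$.

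## 1 Introduction

A user who holds several solvers for a hard problem rarely knows which of them will finish first. The usual remedy is to run several of them and take the first answer. Sayag, Fine and Mansour [11] modelled this by a matrix that lists the costs of $k$ heuristics on $n$ problem instances, and asked for one schedule that minimizes the total cost. They considered two schedulers. A *resource sharing* scheduler divides the machine once and for all. A *task switching* scheduler may reassign it at every step.

The first is easy to deploy, while the optimal cost of the second is never larger. An obvious compromise is to reset the shares a few times, for instance once, after the easy problem instances have been given their chance. We call a schedule with at most $r$ periods of constant shares an *$r$-phase schedule*. How well can the best such schedule be approximated, and how much does it lose against task switching?

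Our main result is an approximation algorithm with a matching hardness result, for every fixed $r$ and an arbitrary number of heuristics. The optimal ratio $\alpha_r$ is the worst case gap of an explicit relaxation. We have $\alpha_1=4$, which is also the threshold for task switching [12], so one might expect the same answer for every $r$. This is false. We prove that

$$4+\frac{4}{5+e^2}\le\alpha_r<7.6\qquad\text{for every fixed } r\ge2 .$$

Thus permitting a single change of shares raises the threshold above $4.32$, and it stays there for any fixed number of changes. We do not obtain a closed form for $\alpha_r$ when $r\ge 2$.

Our second result is the trade-off between phases and cost. Over all matrices with $n$ rows, the largest ratio between the $r$-phase optimum and the task switching optimum is $(1+o(1))\,\phi\big(\frac{\ln n}{r}\big)$, uniformly in $r$, where

$$\phi(\ell)=\begin{cases}(e^\ell-1)/\ell, & 0<\ell\le\ln2,\\ (\ell+1-\ln2)^2/\ell, & \ell\ge\ln2 .\end{cases}$$

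The closest earlier work concerns the two extremes. Exact algorithms for constant $k$ appear in [11], together with hardness of resource sharing to within an unspecified constant. Petrik and Zilberstein [9] independently studied static and time-varying allocations. Streeter, Golovin and Smith [12], building on min sum set cover [6], showed that a greedy task switching schedule is a $4$-approximation and that $4-\varepsilon$ is NP-hard. We know of no earlier approximation threshold for a bounded number $r\geq2$ of phases. The case $r=1$ serves here mainly as a point of reference. For costs in $\{1,\infty\}$ its upper bound follows from Cardinal and Dumeunier [4, Theorem 8], and our proof of it adapts the $2/t$ kernel of Bansal et al. [2].

Several other tools are borrowed. Our reduction starts from Feige's set systems [5], in the form given in [6]. A Poisson relaxation determines the threshold of concave coverage problems in Barman, Fawzi and Fermé [3], and turning a gap example into a hardness result is the theme of Raghavendra [10]. The trade-off uses randomly shifted geometric intervals, as in [7]. For $r=1$ and diagonal matrices it is closely related to Arikan's guessing inequality [1].

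Section 2 defines the schedules. Section 3 gives the algorithm and the hardness result, and Section 4 bounds the threshold. Section 5 proves the trade-off.

## 2 Model

The input is a processing cost matrix $\mathcal T=[\tau_{i,j}]$, where $\tau_{i,j}>0$ is the work that heuristic $h_j$ needs on problem instance $i$. Entries are rational or $\infty$, and every row has a finite entry. Our hardness result uses finite entries only. As in [11], let $best(\mathcal T)=\sum_i\min_j\tau_{i,j}$.

An *$r$-phase schedule* has *switching times* $T_1\le\dots\le T_{r-1}$, with $T_0=0$ and $T_r=\infty$. During *phase* $a$, the interval $[T_{a-1},T_a)$, heuristic $h_j$ has a share $s^a_j\ge0$, where $\sum_js^a_j\le1$. Given the switching times, a *rate vector* $\sigma\in\mathbb R_{\ge0}^r$ accumulates the work

$$w_\sigma(t)=\sum_{a=1}^r\sigma_a\,\big|[0,t]\cap[T_{a-1},T_a)\big| .$$

Heuristic $h_j$ runs with the rate vector $s_j=(s^1_j,\dots,s^r_j)$, so its progress is kept between phases. The cost of problem instance $i$ is the first time $t$ at which $w_{s_j}(t)\ge\tau_{i,j}$ for some $j$. Let $OPT_r(\mathcal T)$ be the infimum of the total cost. Clearly $OPT_r\ge best(\mathcal T)$.

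Resource sharing is the case $r=1$. Task switching is the other extreme, by the following standard observation (compare [11, Lemma 1]).

**Lemma 1.** *Any schedule of finite cost can be replaced, without delaying any problem instance, by one with at most $n$ phases, each devoted to a single heuristic.*

*Proof.* Go over the problem instances in order of completion. For each, run the heuristic that completed it until that heuristic has the required work. After the $m$-th step, no heuristic has more work than it had at the $m$-th completion time. ∎

We therefore write $OPT_{ts}=OPT_n$. For integer costs this construction switches at integer times, so $OPT_{ts}$ is the task switching optimum of [11]. For example, the matrix with rows $(2,10)$ and $(10,1)$ from [11] has $OPT_1=3+2\sqrt2$ and $OPT_2=OPT_{ts}=4$.

## 3 Multi-Phase Scheduler

In this section we prove our main theorem. The constant $\alpha_r$ is defined in (1) below, and it is finite by Theorem 6.

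**Theorem 2.** *Fix $r\ge1$ and $\varepsilon>0$.*

1. *A deterministic polynomial time algorithm finds an $r$-phase schedule of cost at most $(\alpha_r+\varepsilon)OPT_r(\mathcal T)$.*
2. *It is NP-hard to approximate $OPT_r(\mathcal T)$ to within $\alpha_r-\varepsilon$.*

**Algorithm overview:** Once the switching times are fixed, we draw the rate vectors independently at random and require the resource constraint only in expectation. The best intensities are the solution of a convex program. A sample may overload a phase, and we repair this by stretching that phase, which creates no new switching time. The hardness result shows that an efficient algorithm cannot, in the worst case, do better than such independent guessing.

**Lotteries:** An *$r$-phase lottery* consists of switching times and, for each $j$, a Borel measure $\nu_j$ on rate vectors, possibly of infinite mass. The *load* of $h_j$ in phase $a$ is $\int\sigma_a\,d\nu_j$. The lottery is *feasible* if the loads in each phase sum to at most $1$. Its *value* is

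$$F=\sum_i\int_0^\infty e^{-G_i(t)}\,dt,\qquad\text{where}\quad G_i(t)=\sum_j\nu_j\{\sigma:w_\sigma(t)\ge\tau_{i,j}\}.$$

If rate vectors are drawn from Poisson processes with intensities $\nu_j$, then $e^{-G_i(t)}$ is the probability that none of them has solved $i$ by time $t$. Let $LOT_r(\mathcal T)$ be the infimum of $F$ over feasible lotteries, and define

$$\alpha_r=\sup_{\mathcal T}\frac{LOT_r(\mathcal T)}{OPT_r(\mathcal T)}.\tag{1}$$

Dividing all rates by $Z$ and multiplying all times by $Z$ shows that

$$LOT_r\le ZF\quad\text{for a lottery of value $F$ and total load at most $Z$ in each phase.}\tag{2}$$

**A Finite Program:** Let $1/\varepsilon$ be an integer, and put

$$M=best(\mathcal T),\qquad H=kM/\varepsilon,\qquad\delta=\varepsilon M/(rn),\qquad B=\lceil\ln(nk/\varepsilon^2)\rceil .$$

Let $\tau_{\min}$ and $\tau_{\max}$ be the smallest and largest finite entries. Let $\sigma_{\max}$ be the least integer power of $1+\varepsilon$ that is at least $\tau_{\max}/\delta$. Let $\Sigma$ consist of $0$ and the integer powers of $1+\varepsilon$ in $[\varepsilon\tau_{\min}/(2H),\sigma_{\max}]$.

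A *grid lottery* has switching times in $\{0,\delta,\dots,H\}$, measures supported on $\Sigma^r$ with mass at most $B$ at each point, and total load at most $(1+\varepsilon)^2$ in each phase. We evaluate it by

$$\hat F=\delta\sum_i\sum_{l=0}^{H/\delta-1}e^{-G_i(l\delta)} .$$

**Lemma 3.** *For every feasible lottery of value $F$ there is a grid lottery with $\hat F\le F+3\varepsilon M$.*

*Proof.* Round the length of every bounded phase up to a multiple of $\delta$. In every rate vector, set the coordinates below $\varepsilon\tau_{\min}/(2H)$ to zero. Multiply the others by $1+\varepsilon$, round them up to a power of $1+\varepsilon$, and cap them at $\sigma_{\max}$. Loads grow by a factor of at most $(1+\varepsilon)^2$.

Suppose that a vector reached a finite entry $\tau$ by time $t\le H$. We claim that its image does so by time $t+r\delta$. By time $t+(r-1)\delta$ the image has spent at least as long in every phase. If the cap was applied in a phase in which positive time was spent, then $\delta$ time units of that phase suffice. Otherwise, the deleted coordinates contributed at most $\varepsilon\tau/2$, and $(1+\varepsilon)(1-\varepsilon/2)\ge1$.

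Hence $\hat F\le F+n(r+1)\delta\le F+2\varepsilon M$. Moving the switching times beyond $H$ back to $H$ does not affect $\hat F$. Truncating the masses at $B$ adds at most $nHe^{-B}\le\varepsilon M$. ∎

For fixed $r$ and $\varepsilon$ there are polynomially many choices of switching times, and $|\Sigma^r|$ is polynomial in the input length. For each choice, $\hat F$ is a convex function of the masses, which range over an explicit bounded polytope. The ellipsoid method [8] minimizes it to within $\varepsilon M$ in polynomial time. We thus obtain a grid lottery with $\hat F\le LOT_r+4\varepsilon M$.

**Lemma 4.** *A grid lottery can be converted in deterministic polynomial time into an $r$-phase schedule of cost at most $((1+\varepsilon)^2+\varepsilon)\hat F$.*

*Proof.* Select each pair $(j,\sigma)$ independently with probability $\min\{1,\nu_j(\{\sigma\})\}$. In a virtual schedule, the rate of $h_j$ is $\varepsilon/k$ plus the sum of its selected vectors. Let $Z(t)$ be the total rate at time $t$. It is constant in each phase, and $E[Z(t)]\le(1+\varepsilon)^2+\varepsilon$. Divide the rates of each phase by its total rate, and multiply its length by the same number. The result is an $r$-phase schedule, in which virtual time $t$ becomes $\int_0^tZ$.

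The rates $\varepsilon/k$ solve every problem instance by virtual time $H$. Let $X_{i,l}$ indicate that no selected pair has $w_\sigma(l\delta)\ge\tau_{i,j}$. The cost of the schedule is at most

$$\Phi=\delta\sum_i\sum_{l=0}^{H/\delta-1}Z(l\delta)X_{i,l}.$$

We have $\Pr[X_{i,l}=1]\le e^{-G_i(l\delta)}$. The event $X_{i,l}=1$ excludes a fixed set of pairs and leaves the others unaffected, so conditioning on it cannot increase the expectation of $Z(l\delta)$. This bounds $E[\Phi]$ as claimed.

Each term of $\Phi$ is an affine function of independent bits times a product of complemented bits. Its conditional expectations can be computed exactly, so the bits can be fixed one at a time without increasing $E[\Phi]$. ∎

Since $M\le OPT_r$ and $LOT_r\le\alpha_rOPT_r$, part 1 of Theorem 2 follows after rescaling $\varepsilon$.

**Hardness:** We use the following result, which is restated in the proof of [4, Theorem 3].

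**Theorem 5 ([5, 6]).** *For all constants $c,\eta>0$, given a family $\mathcal S$ of subsets of $U$ and an integer $m$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $m$ sets cover $U$.*
- *No: for every $x\le cm$, any $x$ sets cover at most a fraction $1-(1-1/m)^x+\eta$ of $U$.*

We may assume that $m$ exceeds any given constant, since otherwise exhaustive search decides the problem. Taking $e^{-c}\le\eta$, we get that in the No case, for every $x\ge0$, any $x$ sets leave at least a fraction $e^{-x/m}-2\eta$ uncovered.

*Proof of Theorem 2, part 2.* Fix an $n\times k$ matrix $\mathcal T$ with $LOT_r\ge(\alpha_r-\varepsilon/2)OPT_r$. Its size is a constant. Write $F^H$ for the value of a lottery with the integrals cut off at $H$.

We first show that for every $\beta>0$ there is an $H$ such that all feasible lotteries have $F^H\ge(1-\beta)LOT_r$. Add to each $\nu_j$ the measure on constant vectors $(y,\dots,y)$ with density $2\,dy/y$ on $(0,\zeta]$. The total load becomes at most $1+2k\zeta$, and $G_i(t)\ge2\ln(\zeta t/\min_j\tau_{i,j})$. By (2),

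$$LOT_r\le(1+2k\zeta)\Big(F^H+\frac{\sum_i\min_j\tau_{i,j}^2}{\zeta^2H}\Big).$$

It suffices to take $\zeta$ small and then $H$ large.

Given $(U,\mathcal S,m)$, construct a matrix $\mathcal T'$ as follows. Its heuristics are the pairs $(j,S)$ with $1\le j\le k$ and $S\in\mathcal S$. Its problem instances are the tuples $(i,u_1,\dots,u_k)$ with $u_1,\dots,u_k\in U$. The entry is $\tau_{i,j}/m$ if $u_j\in S$ and $\tau_{i,j}<\infty$, and it is $2H$ otherwise. The size of $\mathcal T'$ is polynomial.

In the Yes case, take any schedule for $\mathcal T$ and give the rate vector $s_j/m$ to each $(j,S)$ with $S$ in the cover. No tuple is solved later than its first coordinate was. Hence $OPT_r(\mathcal T')\le|U|^kOPT_r(\mathcal T)$.

In the No case, take any $r$-phase schedule for $\mathcal T'$. Keep its switching times, and let $\nu_j$ place mass $1/m$ at $m\,s_{(j,S)}$ for each $S\in\mathcal S$. This is a feasible lottery for $\mathcal T$. Fix $i$ and $t\le H$, and let $x_j$ be the number of sets $S$ such that $(j,S)$ has at least $\tau_{i,j}/m$ work at time $t$. Then $G_i(t)=\sum_jx_j/m$. The fraction of the tuples $(i,u_1,\dots,u_k)$ that are still unsolved is at least

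$$\prod_j\max\{0,e^{-x_j/m}-2\eta\}\ge e^{-G_i(t)}-2k\eta .$$

Integrating over $[0,H]$ and summing over $i$ gives

$$OPT_r(\mathcal T')\ge|U|^k\big((1-\beta)LOT_r(\mathcal T)-2k\eta nH\big).$$

For small $\beta$, and then small $\eta$, the ratio between the two cases exceeds $\alpha_r-\varepsilon$. ∎

## 4 The Value of the Threshold

**Theorem 6.** *We have $\alpha_1=4$. For every $r\ge2$,*

$$4.32<4+\frac4{5+e^2}\le\alpha_r\le(1+2e^{-2})\Big(\frac72+\frac{\pi^2}4\Big)<7.6 .$$

The lower bound has a simple cause. A lottery leaves some of the work of each phase unfinished. If it switches early, this work competes with the next phase. If it switches late, the next phase is delayed. With one phase there is no switch to place, and with unlimited phases the unfinished work can be given phases of its own.

**The Upper Bound:** Take a schedule, and discard its empty phases. Let $r$ now denote the number of remaining phases, and let $D_b=T_b-T_{b-1}$. We build a lottery with the same switching times out of slowed down copies of the schedule. For $\lambda\ge1$ put

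$$\kappa_b(\lambda)=\frac{D_b}{\lambda T_b-T_{b-1}}\quad(b<r),\qquad\kappa_r(\lambda)=\frac1\lambda .$$

Note that $\kappa_b(\lambda)\le1/\lambda$. Define the rate vector $\sigma^{j,\lambda}$ by

$$\sigma^{j,\lambda}_a=\sum_{b\le a:\ \lambda T_b>T_{a-1}}\kappa_b(\lambda)\,s^b_j .$$

The term $b$ is present from time $T_{b-1}$ until at least time $\lambda T_b$. Moreover, $\kappa_b(\lambda)(\lambda x-T_{b-1})\ge x-T_{b-1}$ for $T_{b-1}\le x\le T_b$. For $b<r$ this follows by checking the two endpoints, and for $b=r$ it is immediate. Summing over $b$ gives

$$w_{\sigma^{j,\lambda}}(\lambda t)\ge w_{s_j}(t)\quad\text{for all }t .$$

Let $\nu_j$ be the image under $\lambda\mapsto\sigma^{j,\lambda}$ of a measure $\xi$ on $[1,\infty)$. A problem instance that the schedule solves at time $t$ has $G_i(yt)\ge\xi[1,y]$ for all $y\geq1$. It therefore contributes at most $t\,(1+\int_1^\infty e^{-\xi[1,y]}dy)$ to $F$.

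For $r=1$ take $\xi=2\,d\lambda/\lambda$. The contribution is at most $2t$ and the load is at most $2$, so $\alpha_1\le4$ by (2).

In general, let $\xi$ be an atom of mass $2$ at $\lambda=1$ plus $\frac32\,d\lambda/\lambda$. The contribution is at most $(1+2e^{-2})t$. In phase $a$, the term $b=a$ has total load at most $\int d\xi/\lambda=7/2$. With $T=T_{a-1}$, a term $b<a$ has total load at most

$$\frac32\int_{T/T_b}^\infty\frac{D_b}{\lambda T_b-T_{b-1}}\,\frac{d\lambda}\lambda=\frac32D_b\,g(T_{b-1}),\qquad g(x)=-\frac{\ln(1-x/T)}x,\quad g(0)=\frac1T .$$

Since $g$ is increasing, these loads sum to at most $\frac32\int_0^Tg=\pi^2/4$. The upper bound follows from (2).

**One Problem Instance:** For the lower bound we put prices $p_1,p_2>0$ on the loads of two consecutive phases. For $L>0$ and $0<v\le1$ define

$$\psi_L(v)=\min\Big\{\min_{0<C\le L}\Big(Cv^2+\frac{p_1}C\Big),\ Lv^2+2\sqrt{p_2}\,v\Big\},\qquad\Psi_L(p_1,p_2)=\int_0^1\psi_L(v)\,\frac{2\,dv}v .$$

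Fix a feasible lottery and $0<\theta\le1/2$. Consider a problem instance $i$ whose only finite entry is $\tau_{i,j}=\tau$. Its *window* is the interval $(\theta\tau,\tau/\theta)$, and its *relative cost* is $c=\frac1\tau\int_0^\infty e^{-G_i(t)}dt$. Switching times are counted with multiplicity.

**Lemma 7.** *If the window contains exactly one switching time, $(\theta+L)\tau$, and $h_j$ has loads $x_1$ and $x_2$ before and after it, then*

$$c+p_1x_1+p_2x_2\ge\Psi_L(p_1,p_2)-O(\theta).\tag{3}$$

*If the window lies in one phase, where $h_j$ has load $x$, then for every $p>0$,*

$$c+px\ge4\sqrt p-O(\theta).\tag{4}$$

*The implied constants depend only on the prices.*

*Proof.* Scale so that $\tau=1$, and let $D=1/\theta-\theta$. Let $\rho(\sigma)=\max\{0,1-w_\sigma(\theta)\}$ be the work still missing when the window starts. By feasibility, $\int(1-\rho)\,d\nu_j\le\theta$.

For $\rho(\sigma)>0$, let $\theta+C_\sigma$ be the time at which $w_\sigma$ reaches $1$. Let $\omega$ be the image of the measure $\rho\,d\nu_j$ under $\sigma\mapsto C_\sigma$, restricted to $(0,D]$. Then

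$$G_i(\theta+t)\le\theta+\omega(0,t]\qquad(0\le t\le D).$$

Let $\sigma'$ and $\sigma''$ be the rates of $\sigma$ in the two phases, and let $C=C_\sigma\le D$. If $C\le L$ then $\sigma'C=\rho$. Otherwise $\sigma'L+\sigma''(C-L)=\rho$. Thus $p_1\sigma'+p_2\sigma''\ge\rho P(C)$, where

$$P(C)=\frac{p_1}C\quad(C\le L),\qquad P(C)=\min\Big\{\frac{p_1}L,\frac{p_2}{C-L}\Big\}\quad(C>L).$$

It follows that $p_1x_1+p_2x_2\ge\int P\,d\omega$. In particular the total mass $|\omega|$ is finite. Let $C(u)$, for $0<u<|\omega|$, be the quantile function of $\omega$. Since

$$\int_0^De^{-\omega(0,t]}dt=\int_0^{|\omega|}e^{-u}C(u)\,du+De^{-|\omega|},$$

we obtain

$$e^\theta c+p_1x_1+p_2x_2\ge\int_0^{|\omega|}\big(e^{-u}C(u)+P(C(u))\big)du+\int_{|\omega|}^\infty De^{-u}du .$$

Substitute $v=e^{-u/2}$. For every $C$ we have $Cv^2+P(C)\ge\psi_L(v)$, using the AM–GM inequality when $C>L$. So the right side is at least $\int_0^1\min\{\psi_L(v),Dv^2\}\,2dv/v$.

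Finally, $\psi_L(v)\le Kv$ with $K=2\sqrt{p_1}+2\sqrt{p_2}$. To see this, take $C=\sqrt{p_1}/v$ if that is at most $L$, and use the second term of $\psi_L$ otherwise. Hence $\Psi_L\le2K$, and the truncation by $Dv^2$ loses at most $2K^2/D$. This proves (3). The same argument with $P(C)=p/C$ and $\psi(v)=2\sqrt p\,v$ proves (4). ∎

Taking $p=4$ in (4) gives

$$c\ge4-O(\theta)\quad\text{whenever the window contains no switching time.}\tag{5}$$

For the $1\times1$ matrix, letting $\theta\to0$, this proves $\alpha_1\ge4$. The next lemma expresses the conflict between switching early and switching late.

**Lemma 8.** *For every $L>0$ we have $\Psi_L(4,e^2)+\frac14\Psi_L(16,4)\ge12$.*

*Proof.* For the prices $(4,e^2)$ we have $\psi_L(v)=4v$ when $v\ge2/L$, and $\psi_L(v)=Lv^2+\min\{4/L,2ev\}$ otherwise. If $L\ge2$, splitting the integral at $2/(eL)$ and $2/L$ gives

$$\Psi_L(4,e^2)=8\Big(1-\frac2L\Big)+\frac4L+\frac8L+\frac8L=8+\frac4L .$$

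If $L\le2$, then $\Psi_L(4,e^2)=L+f(L)$, where $f(L)=\int_0^1\min\{4/L,2ev\}\,2dv/v$. The function $f$ is nonincreasing, and it equals $\frac8L(2+\ln\frac L2)$ on $[1,2]$. In particular $f(1)>10$. On $[1,2]$ the function $L+f(L)$ decreases to $10$, because $8(1+\ln\frac L2)-L^2$ is concave and positive at both endpoints. Hence $\Psi_L(4,e^2)\ge10$ for all $L\le2$.

For the prices $(16,4)$ we have $\psi_L(v)\ge\min\{8v,Lv^2+4v\}$. The resulting integral is $8+L$ for $L\le4$, and $16-16/L$ for $L\ge4$. Since $L+16/L\ge8$, we always have $\Psi_L(16,4)\ge\max\{8,16-16/L\}$.

The sum is therefore at least $10+2$ for $L\le2$, and at least $(8+4/L)+(4-4/L)$ for $L\ge2$. ∎

**The Lower Bound:** Let $r\ge2$, let $N$ and $1/\theta$ be large integers, and put $\mu=(e^2-1)/4$ and $Y_a=\theta^{-2(N+1)a}$. There are $r$ heuristics, and each problem instance has a single finite entry. For $a=1,\dots,r-1$, group $a$ consists of the following problem instances.

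| type | heuristic | entry | weight |
|---|---|---|---|
| exit | $h_a$ | $Y_a$ | $1$ |
| entry | $h_{a+1}$ | $Y_a$ | $1/4$ |
| far, for $m=1,\dots,N$ | $h_{a+1}$ | $Y_a\theta^{-2m}$ | $\mu/N$ |

A row with weight $y$ and finite entry $\tau$ is repeated $\lceil Qy/\tau\rceil$ times. We divide all costs by $Q$ and let $Q\to\infty$, so the objective becomes the weighted sum of the relative costs.

Consider the schedule that runs $h_a$ alone for $Y_a$ time units in phase $a<r$, and then runs $h_r$. Up to factors $1+O(\theta)$, it solves exit and far problem instances at time $\tau$, and entry ones at time $2\tau$. Its cost is therefore

$$(1+O(\theta))(r-1)\Big(1+\frac12+\mu\Big)=(1+O(\theta))(r-1)\,\frac{5+e^2}4 .\tag{6}$$

Now take any feasible lottery. The windows of group $a$ lie in the *zone* $(\theta Y_a,\theta Y_{a+1})$. The exit and entry problem instances share the first window, and the far ones have disjoint later windows. Let $q_a$ be the number of switching times in this zone, and let $V_a$ be the weighted relative cost of the group. We claim that, up to an error $O(\theta+r/N)$,

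$$V_a\ge6+e^2-7(q_a-1).\tag{7}$$

We omit the error terms in the four cases below.

*No switching time.* Apply (4) with $p=16$ to the exit problem instance. Apply it with $p=64/e^2$ to the others, whose total weight is $e^2/4$. In the weighted sum each of the two heuristics pays the price $16$, and their loads sum to at most $1$. So $V_a\ge16+8e-16>13+e^2$.

*One switching time, inside the first window.* Let $x_1,x_2$ be the loads of $h_a$, and $x_1',x_2'$ the loads of $h_{a+1}$, in the two phases. Apply (3) with the prices $(4,e^2)$ to the exit problem instance, and with $(16,4)$ to the entry one. Both have the same $L$. Apply (4) with $p=4$ to the far ones, whose windows lie in the second phase. By Lemma 8, the weighted sum is

$$V_a+4(x_1+x_1')+e^2x_2+(1+4\mu)x_2'\ge12+8\mu .$$

Since $1+4\mu=e^2$, feasibility gives $V_a\ge12+8\mu-4-e^2=6+e^2$.

*One switching time, elsewhere.* Apply (4) with $p=16$ to the exit problem instance and with $p=64$ to the entry one. Together they contribute at least $16+8-16=8$. By (5), which applies to all but at most one of the far ones, these contribute $4\mu=e^2-1$. So $V_a\ge7+e^2$.

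*Two or more switching times.* By (5), which applies to all but at most $r$ of the far problem instances, $V_a\ge e^2-1$.

This proves (7). The zones are disjoint, so $\sum_aq_a\le r-1$, and the value of the lottery is at least $(r-1)(6+e^2-O(\theta+r/N))$. Divide by (6), and let $\theta\to0$ and $N\to\infty$. We get $\alpha_r\ge4(6+e^2)/(5+e^2)$, which completes the proof of Theorem 6. ∎

## 5 The Price of Few Phases

We now set computation aside. Let $\Gamma(n,r)$ be the supremum of $OPT_r/OPT_{ts}$ over matrices with $n$ rows and any number of columns. Recall the function $\phi$ from the introduction.

**Theorem 9.** *For $n\ge2$ and $r\ge1$,*

$$\frac{\ln n}{2+\ln n}\,\phi\Big(\frac{\ln n}r\Big)\le\Gamma(n,r)\le\min\Big\{1+\frac{\ln n}r,\ \phi\Big(\frac{\ln n}{r-1}\Big)\Big\},$$

*where the last term is omitted for $r=1$. Consequently $\Gamma(n,r)=(1+o(1))\,\phi(\frac{\ln n}r)$ as $n\to\infty$, uniformly in $r$.*

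**Merging Phases:** Take an optimal task switching schedule, with completion times $t_1\ge\dots\ge t_n$, and let $t_{n+1}=0$. Call the work done during $[t_{m+1},t_m]$ *piece $m$*, and let $d_m=t_m-t_{m+1}$. Then $OPT_{ts}=\sum_mmd_m$. The problem instance that finished at $t_m$ is solved once the pieces $m,\dots,n$ have been performed, in any order. A share given to a piece is divided among the heuristics in proportion to their work in it.

Fix $R=e^\ell>1$ and $z\in[1,R]$. Cover $[1,n]$ by consecutive intervals $[x,Rx]$, and assign each $m$ to an interval that contains it, with left endpoint $x(m)$. Use one phase per interval, in decreasing order of $x$.

In the phase of $[x,Rx]$, put $\Lambda=\sum d_m\max\{m,zx\}$, summed over its pieces. Give piece $m$ the share $d_m\max\{m,zx\}/\Lambda$, and let the phase last $\Lambda/(zx)$. A phase with $\Lambda=0$ is skipped. At time $t$ into the phase, every unfinished piece, including those of later phases, has index at most $\min\{Rx,\Lambda/t\}$. The same bound holds for the number of unsolved problem instances. Integrating, the phase costs at most $\Lambda(1+\ln(R/z))$. The total cost is at most

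$$(1+\ell-\ln z)\sum_md_m\max\{m,z\,x(m)\}.$$

The choice $z=1$ and $\ell=(\ln n)/r$, with the lowest interval starting at $1$, gives the first upper bound.

For the second, take $\ell=(\ln n)/(r-1)$ and $z=\min\{R,2\}$, and shift the intervals uniformly at random on the logarithmic scale. Almost surely at most $r$ of them meet $[1,n]$. Since $\ln(m/x(m))$ is uniform in $[0,\ell]$,

$$E\big[\max\{m,z\,x(m)\}\big]=m\,\frac{z-1+\ell-\ln z}\ell .$$

The expected cost is therefore at most $\phi(\ell)OPT_{ts}$.

**A Matching Matrix:** Let $\chi(\ell)=\ell\phi(\ell)$, with $\chi(0)=0$. This function is convex, since its two pieces are convex and both have slope $2$ at $\ln2$.

**Lemma 10.** *For $R\ge1$ and every measurable $g:[1,R]\to(0,1]$,*

$$\Big(1+\int_1^Rg(z)\,dz\Big)\int_1^R\frac{dz}{z^2g(z)}\ge\chi(\ln R).$$

*Proof.* Assume $R>1$. If $R\ge2$, let $b(z)=\max\{1,4/z^2\}$. If $R<2$, let $b(z)=R^2/((R-1)z^2)$. In both cases $b\ge1$ on $[1,R]$ and $\int_1^R(b-1)=1$, so $1+\int g\ge\int bg$. By Cauchy–Schwarz the product is at least $\big(\int_1^R\sqrt{b(z)}\,dz/z\big)^2$. This equals $(1+\ln(R/2))^2$ in the first case and $R-1$ in the second. ∎

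Consider the $n\times n$ matrix with diagonal entries $\tau_1=1/2$ and $\tau_m=1/(m(m-1))$ for $m\ge2$, and with $\infty$ elsewhere. Running $h_n,\dots,h_1$ in turn shows that $OPT_{ts}\le\sum_mm\tau_m\le2+\ln n$.

Take any $r$-phase schedule of finite cost. Cut it off at the last completion, and discard empty phases. Each problem instance is completed in some phase $a$, after a fraction $\gamma\in(0,1]$ of that phase. Let $Q_a$ be the number of completions in later phases plus the sum of these fractions in phase $a$, and let $Q_0=\infty$. The sequence $Q_a$ is nonincreasing, and the cost is $\sum_aD_aQ_a$, where $D_a$ is the length of phase $a$.

Let $y_{m,b}$ be the work that $h_m$ receives in phase $b$, so that $\sum_my_{m,b}\le D_b$. If problem instance $m$ is completed at $(a,\gamma)$, then $\tau_m=\sum_{b<a}y_{m,b}+\gamma y_{m,a}$. Hence the cost is at least

$$\sum_{m,b}y_{m,b}Q_b\ge\sum_m\tau_mP_m,\qquad\text{where}\quad P_m=\min\{Q_{a-1},Q_a/\gamma\}.$$

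The quantity $\min\{Q_{a-1},Q_a/\gamma\}$ is nonincreasing in the completion time. By the rearrangement inequality, the last sum does not increase if we let $P_m$ refer to the $m$-th latest completion. We do so from now on.

Put the index $m$ in block $a$, with $g_m=\gamma$, if $Q_a/\gamma\le Q_{a-1}$. Otherwise put it in block $a-1$, with $g_m=1$. There are at most $r$ blocks. Each is an interval $(x,y]$ of indices on which $g_m$ is nonincreasing. For block $b$ we have $P_m=Q_b/g_m$ and $Q_b\ge x+\sum_{x<m\le y}g_m$. Its contribution is therefore at least

$$\Big(x+\sum_{x<m\le y}g_m\Big)\sum_{x<m\le y}\frac{\tau_m}{g_m}.$$

For $m\ge2$ we have $\tau_m=\int_{m-1}^mdz/z^2$. If $x\ge1$, Lemma 10, rescaled by $x$, bounds the contribution below by $\chi(\ln(y/x))$. If $x=0$, divide all the $g_m$ of the block by $g_1$, which leaves the product unchanged, and drop the term $\tau_1/g_1$. The same lemma then gives $\chi(\ln y)$.

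The arguments of $\chi$ sum to $\ln n$. By convexity the cost is at least $r\chi(\frac{\ln n}r)=\phi(\frac{\ln n}r)\ln n$, which proves the lower bound.

It remains to compare the bounds. If $r\le\sqrt{\ln n}$, then $\ell=(\ln n)/r\to\infty$ and $\phi(\ell)\ge\ell$, so the first upper bound is $(1+o(1))\phi(\ell)$. Otherwise $r\to\infty$. Since $\phi(\ell)/\ell$ is nonincreasing, the second upper bound is at most $\frac r{r-1}\phi(\ell)$. This completes the proof of Theorem 9. ∎
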